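\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\smin}{\mathcal S_{\mathcal G,\mathrm{min}}}
\newcommand{\save}{\mathcal S_{\mathcal G,\mathrm{ave}}}
\newcommand{\ii}{\mathrm i}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{THE RELATIVE ERROR OF GRAPH-BASED DWELL TIME ESTIMATES FOR DISCRETE-TIME SWITCHED LINEAR SYSTEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum cycle ratio of a switching graph gives a stabilizing dwell time in terms of the eigenvectors and spectral radii of the subsystems. We ask how far any criterion that uses the same data can improve on it, for non-defective real subsystems of dimension $N$ without real eigenvalues. Let $\nu^*$ be the cycle ratio after optimal scaling of the eigenvectors, and let $\tau^*$ be the least dwell time that the data guarantee. We prove that $\nu^*\le\frac{N+2}{2}(\tau^*+N-1)$ on every graph with a cycle. The factor of order $N$ is necessary: for $N$ divisible by $8$ and every positive integer $\tau$, we construct a one-sided ring with $\tau^*\le\tau$ and $\nu^*\ge N\tau/220$. For rings of fixed length, including bimodal systems, we also obtain a bound that is independent of the dimension, in the limit where the spectral radii tend to one. It rests on an almost isometric version of Krivine's inequality for Banach lattices.
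\end{abstract}

\section{Introduction}

A switched linear system with stable subsystems is stable if it switches slowly enough, either at every switching \cite{Morse} or on average \cite{HM}. A sufficient dwell time can be computed from linear matrix inequalities \cite{GC} or, in continuous time, from polytopic Lyapunov norms \cite{CGSP}. These methods use the subsystem matrices in full.

The graph-based method uses less. It was developed by Karabacak \cite{Karabacak} in continuous time and by \.Ilhan and Karabacak \cite{IK} in discrete time. Each edge of the switching graph receives a gain determined by eigenvectors and a loss determined by a spectral radius, and any dwell time above the maximum cycle ratio is stabilizing. For two subsystems, \cite{IK} lowers the estimate by scaling the eigenvectors and also considers other $p$-norms. Agarwal \cite{Agarwal} developed the method for dwell times on loops, and Tripathi and Agarwal \cite{TA} used optimal scalings for planar bimodal systems.

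To judge such a method, it should be compared with the best conclusion that its data allow. We therefore fix the graph, the eigenvectors and the spectral radii, and let $\tau^*$ be the least dwell time that is stabilizing for all eigenvalues consistent with them. We compare $\tau^*$ with the optimally scaled cycle ratio $\nu^*$.

The closest earlier comparisons concern the joint spectral radius. An ellipsoidal norm approximates it within a factor $\sqrt N$ in dimension $N$ \cite{AS,BNT}. A dwell time is proportional to the logarithm of a growth factor, so results of this kind control an additive error. They say nothing about $\nu^*/\tau^*$ when the gain per switching is small. Breuillard and Fujiwara \cite[Proposition~1.8]{BF} proved a relative estimate for isometries of symmetric spaces. For matrices of determinant one, it bounds the logarithm of the joint spectral radius below by $c\min\{h,h^2\}$, where $h$ is the logarithm of the best ellipsoidal bound and $c$ depends on the dimension.

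In this paper we consider non-defective subsystems without real eigenvalues and prove three results.
\begin{itemize}
\item On every graph with a cycle, $\nu^*\le\frac{N+2}{2}(\tau^*+N-1)$ (Theorem~\ref{th:upper}).
\item For $N$ divisible by $8$, there are one-sided rings with $\nu^*\ge N\tau^*/220$, and no $p$-norm does better on them (Theorem~\ref{th:ring}). In these dimensions the worst ratio $\nu^*/\tau^*$ over data with $\tau^*\ge N$ is therefore of order $N$.
\item On a ring of fixed length, and in the limit where the spectral radii tend to one, $\tau^*$ has a lower bound in terms of $\nu^*$ that does not involve $N$ (Theorem~\ref{th:free}). This covers the bimodal criterion of \cite{IK}.
\end{itemize}

Section~\ref{sec:graph} defines the quantities to be compared. Section~\ref{sec:min} treats the minimum dwell time and Section~\ref{sec:ave} the average dwell time. The examples in Section~\ref{sec:ex} concern linear matrix inequalities and complete graphs. Section~\ref{sec:conc} lists what remains open.

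\textbf{Notation:} Throughout, $N=2n$ and $\mathbb R^N$ is identified with $\mathbb C^n$, with inner product $\langle x,y\rangle=\re\sum_kx_k\bar y_k$. Linear maps are real-linear. A \emph{diagonal} matrix multiplies each of the $n$ complex coordinates by a complex number. The diagonal matrices with positive entries form the set $\mathcal D$, and those with entries of modulus one form the group $\mathbb T^n$. A norm is \emph{absolute} if it is $\mathbb T^n$-invariant; it is then nondecreasing in the moduli of the coordinates. We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_p$ for the $p$-norm of $\mathbb C^n$ and its operator norm.

\section{Switched Systems and the Scaled Switching Graph}
\label{sec:graph}

Let $\mathcal G$ be a digraph on $\{1,\dots,M\}$ with edge set $\mathcal E$, without loops and with at least one cycle. We study
\begin{equation}
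\label{eq:sys}
x(t+1)=A_{\sigma(t)}x(t),\qquad x(t)\in\mathbb R^N .
\end{equation}
The set $\smin[\tau]$ consists of the signals that switch only along edges of $\mathcal G$ and stay at least $\tau$ steps in each subsystem. The set $\save[\tau,N_0]$ consists of the signals that switch only along edges and make at most $N_0+t/\tau$ switchings before each time $t$. We call (\ref{eq:sys}) \emph{stable} on a set of signals if all the corresponding solutions tend to zero.

A non-defective real matrix without real eigenvalues has the form
\begin{equation}
\label{eq:modal}
A_i=P_i\Lambda_iP_i^{-1},
\end{equation}
where $P_i$ is real and invertible and $\Lambda_i$ is diagonal in the above sense. The columns of $P_i$ are real and imaginary parts of eigenvectors. Our \emph{data} are $\mathcal G$, the matrices $P_i$, and numbers $\rho_i\in(0,1)$. A family (\ref{eq:modal}) is \emph{consistent} with the data if the entries of each $\Lambda_i$ have modulus at most $\rho_i$. Put
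\[
S_{ij}=P_j^{-1}P_i,\qquad a_i=-\ln\rho_i .
\]
In the coordinates $P_{\sigma(t)}^{-1}x(t)$, a step in subsystem $i$ applies $\Lambda_i$, and a switching from $i$ to $j$ applies $S_{ij}$. The product of the matrices $S_{ij}$ around any cycle is the identity.

\subsection{Scaled maximum cycle ratio}

Scaling the eigenvectors replaces $P_i$ by $P_iD_i$. For $1\le p\le\infty$, define
\begin{equation}
\label{eq:nu}
\nu_p^*=\inf_{D_1,\dots,D_M\in\mathcal D}\ \max_C\
\frac{\sum_{(i,j)\in C}\ln\|D_j^{-1}S_{ij}D_i\|_p}{\sum_{(i,j)\in C}a_i},
\qquad \nu^*=\nu_2^*,
\end{equation}
where $C$ runs over the cycles of $\mathcal G$.

Complex eigenvector matrices are used in \cite{IK}, so two conjugate eigenvectors could be scaled differently there. This cannot give a smaller value. Indeed, a real state has conjugate coordinates along conjugate eigenvectors, so a weighted $p$-norm of its $N$ complex coordinates is a weighted $p$-norm on $\mathbb C^n$. For $p=2$ the two formulations agree, because complexification preserves the spectral norm.

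\subsection{Optimal dwell time for the data}

Let $\tau^*$ be the least positive integer $\tau$ such that every consistent family is stable on $\smin[\tau]$. No valid criterion that uses only the data can certify a smaller integer. Theorem~1 of \cite{IK} states that any dwell time exceeding the maximum cycle ratio is stabilizing. Hence
\begin{equation}
\label{eq:IK}
\tau^*\le\lfloor\nu^*\rfloor+1 .
\end{equation}

Our lower bounds on $\tau^*$ use only families with distinct non-real eigenvalues of modulus exactly $\rho_i$. They start from the following form of the norm construction of Rota and Strang \cite{RS}. For related constructions, see \cite{PEDJ} for graphs and \cite{Friedland} for absolute norms.

\begin{lemma}
\label{lem:norms}
Let $\Omega\in\mathbb T^n$, and suppose that the family $A_i=\rho_iP_i\Omega P_i^{-1}$ is stable on $\smin[\tau]$ for a positive integer $\tau$. Let $\Gamma$ be a subgroup of $\mathbb T^n$, let $K$ be a positive integer, and let $0<c\le1$ satisfy
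\[
c\,\Gamma\subset\operatorname{conv}\{\pm\Omega^t:\tau\le t<\tau+K\}.
\]
Then there are $\Gamma$-invariant norms $\|\cdot\|_{X_i}$ on $\mathbb R^N$ such that
\[
\|S_{ij}x\|_{X_j}\le c^{-1}e^{a_i(\tau+K-1)}\|x\|_{X_i}
\qquad\text{for all }(i,j)\in\mathcal E\text{ and all }x .
\]
\end{lemma}

\begin{proof}
Consider walks in which each edge $(i,j)$ carries an integer label $t\in[\tau,\tau+K)$ and the matrix $\rho_i^tS_{ij}\Omega^t$. Call a finite labelled walk \emph{bad} if none of its nonempty initial segments has a product of norm at most $1/2$. By stability, the products along any infinite labelled walk tend to zero. K\"onig's lemma then shows that there are only finitely many bad walks. Every labelled walk splits into pieces with products of norm at most $1/2$, followed by a bad walk. Hence all the products are bounded by one constant.

For $Z\in\Gamma$, the matrix $F_{ij}(Z)=c\rho_i^{\tau+K-1}S_{ij}Z$ lies in the absolutely convex hull of the matrices carried by $(i,j)$. So products of such matrices along walks obey the same bound. Let $\|x\|_{X_i}$ be the supremum of $|\Pi x|$ over these products $\Pi$ along walks starting at $i$, including $\Pi=I$. This is a $\Gamma$-invariant norm, and $\|F_{ij}(I)x\|_{X_j}\le\|x\|_{X_i}$.
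\end{proof}

\section{Minimum Dwell Time Estimation}
\label{sec:min}

In this section we first limit the possible improvement on $\nu^*$, and then show that an improvement of that order occurs. Rings of fixed length and the bimodal case follow.

The lower bound on $\tau^*$ comes from a single choice of eigenvalues. Let
\begin{equation}
\label{eq:omega}
\Omega_0=\operatorname{diag}\big(e^{\pi\ii(2k-1)/N}\big)_{k=1}^n .
\end{equation}
Then $\Omega_0^N=-I$, and $\Omega_0$ rotates the $n$ coordinate planes through distinct angles in $(0,\pi)$. A real symmetric matrix that commutes with $\Omega_0$ therefore preserves each plane and is scalar on it. If it is positive definite, it belongs to $\mathcal D$.

\begin{theorem}
\label{th:upper}
For any data, if the family $A_i=\rho_iP_i\Omega_0P_i^{-1}$ is stable on $\smin[\tau]$ for a positive integer $\tau$, then $\nu^*\le\frac{N+2}{2}(\tau+N-1)$. In particular,
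\begin{equation}
\label{eq:upper}
\nu^*\le\frac{N+2}{2}\,(\tau^*+N-1).
\end{equation}
\end{theorem}

\begin{proof}
Put $T=\tau+N-1$. Apply Lemma~\ref{lem:norms} with $K=N$, $c=1$ and the group generated by $\Omega_0$. The unit balls $B_i$ of the resulting norms satisfy
\[
\Omega_0B_i=B_i,\qquad S_{ij}B_i\subset e^{a_iT}B_j\quad\text{for }(i,j)\in\mathcal E .
\]
The matrix $\int_{B_i}xx^\top dx$ is positive definite and commutes with $\Omega_0$. It is thus equal to $D_i^2$ for some $D_i\in\mathcal D$. Integrating $xx^\top$ over both sides of the inclusion gives
\[
|\det S_{ij}|\;S_{ij}D_i^2S_{ij}^\top\preceq e^{(N+2)a_iT}D_j^2 .
\]
Equivalently,
\[
\ln\|D_j^{-1}S_{ij}D_i\|\le\frac{N+2}{2}\,a_iT-\frac12\ln|\det S_{ij}| .
\]
The determinant terms sum to zero around every cycle. With these scalings, every cycle ratio is therefore at most $(N+2)T/2$.
\end{proof}

\begin{remark}
The proof replaces each unit ball by its ellipsoid of inertia. The stability of this classical construction under a change of norm is used in Finsler geometry by Matveev and Troyanov \cite[Theorem~1.2]{MT}. Here only one inclusion is known on each edge, and the cancellation of determinants makes that sufficient.
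\end{remark}

The \emph{one-sided ring} on $M\ge2$ nodes has the edges $(i,i+1)$, with indices modulo $M$. The next construction starts from the $2\times2$ Hadamard matrix, which gives the familiar gap $\sqrt2$ in Grothendieck's inequality (see \cite{Krivine}). We repeat this gap along the ring, using a fresh block of coordinates each time. The gaps then multiply, while the matrix needed to close the ring stays bounded.

\begin{theorem}
\label{th:ring}
Let $N$ be a positive multiple of $8$, and let $\mathcal G$ be the one-sided ring on $M=N/4+1$ nodes. There are matrices $P_1,\dots,P_M$ such that, for every positive integer $\tau$, the data with $\rho_i=\rho=e^{-7.2/(M\tau)}$ satisfy
\[
\tau^*\le\tau
\qquad\text{and}\qquad
\nu_p^*\ge\frac{N}{220}\,\tau\quad\text{for all }1\le p\le\infty .
\]
\end{theorem}

\begin{proof}
Put $L=N/4$, an even number. Split $x\in\mathbb C^{2L}$ into blocks $x_1,\dots,x_L\in\mathbb C^2$, where block $L+1$ means block $1$. Use the absolute norm
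\[
\|x\|_X=\sum_{k\text{ odd}}\|x_k\|_\infty+\sum_{k\text{ even}}\|x_k\|_1 .
\]
Define maps from block $k$ to block $k+1$ by
\[
T_k(z_1,z_2)=
\begin{cases}
\frac12(\re z_1+\re z_2,\ \re z_1-\re z_2),&k\text{ odd},\\[2pt]
(z_1+z_2,\ z_1+z_2),&k\text{ even}.
\end{cases}
\]
Each $T_k$ has norm at most one between the norms of these blocks. For $1\le k\le L$, let $G_k$ act by
\[
(x_k,x_{k+1})\longmapsto\Big(\tfrac1{25}x_k,\ x_{k+1}+\tfrac{24}{25}T_kx_k\Big)
\]
and leave the other blocks unchanged. Then $G_k$ is invertible and $\|G_k\|_{X\to X}\le1$. Set $P_1=I$ and $P_{k+1}=P_kG_k^{-1}$. The transition matrices are
\[
S_{k,k+1}=G_k\quad(1\le k\le L),\qquad S_{M,1}=(G_L\cdots G_1)^{-1}.
\]

\emph{The closing edge.} Given $y$, let $y'$ be obtained from $y$ by replacing $y_1$ with $y_1-24T_Ly_L$. We claim that $x=S_{M,1}y$ is given by
\begin{equation}
\label{eq:close}
x_1=25y_1',\qquad x_k=25y_k'-24T_{k-1}y'_{k-1}\quad(2\le k\le L).
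\end{equation}
To check this, apply $G_1,\dots,G_L$ to this vector in turn. For $k<L$, the map $G_k$ leaves $y_k'$ in block $k$ and $25y'_{k+1}$ in block $k+1$. The last map leaves $y_L$ in block $L$ and $y_1'+24T_Ly_L=y_1$ in block $1$. This proves the claim. Since $\|y'\|_X\le25\|y\|_X$ and $\|x\|_X\le49\|y'\|_X$,
\[
\|S_{M,1}\|_{X\to X}\le1225<e^{7.2}.
\]

\emph{Stability.} Each consistent $\Lambda_i$ has norm at most $\rho$ on $X$. Among $m$ consecutive switchings, at most $1+m/M$ use the closing edge. A solution that has made $m$ switchings before time $t$ thus satisfies
\begin{equation}
\label{eq:decay}
|x(t)|\le C\cdot1225^{m/M}e^{-7.2\,t/(M\tau)}|x(0)|,
\end{equation}
where $C$ depends only on $N$. On $\smin[\tau]$ we have $m\le t/\tau$, so the solution decays exponentially. Hence $\tau^*\le\tau$.

\emph{The cycle ratio.} Fix $p$ and $D_1,\dots,D_M\in\mathcal D$. Let $b_k$ be the $p$-norm of the pair of diagonal entries of $D_k^{-1}$ in block $k$, and write $g_k=\|D_{k+1}^{-1}S_{k,k+1}D_k\|_p$. Thus
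\[
\|D_{k+1}^{-1}S_{k,k+1}x\|_p\le g_k\|D_k^{-1}x\|_p .
\]
We test this inequality on vectors supported in block $k$ and keep only one block of the image.

For even $k\le L$, take $x_k=(1,1)$. Block $k+1$ gives $g_k\ge\frac{24}{25}\cdot2b_{k+1}/b_k$.

For odd $k<L$, take $x_k=(\cos\varphi,\sin\varphi)$, so that
\[
T_kx_k=\tfrac1{\sqrt2}\big(\cos(\varphi-\tfrac\pi4),\cos(\varphi+\tfrac\pi4)\big).
\]
Average the $p$th powers over $\varphi\in[0,2\pi]$, or take suprema if $p=\infty$. This gives $g_k\ge\frac{24}{25}\cdot b_{k+1}/(\sqrt2\,b_k)$.

For the closing edge, take $(1,1)$ in block $1$. By (\ref{eq:close}), $g_M\ge25b_1/b_M$.

The numbers $b_k$ cancel in the product, and we obtain
\begin{equation}
\label{eq:gain}
\sum_{k=1}^M\ln g_k\ge\frac L2\ln\Big(\sqrt2\,\big(\tfrac{24}{25}\big)^2\Big)+\ln25\ge0.1324L+3.2 .
\end{equation}
The denominator in (\ref{eq:nu}) is $7.2/\tau$. Therefore $\nu_p^*\ge0.1324L\tau/7.2\ge N\tau/220$.
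\end{proof}

\begin{remark}
For $\tau=1$, every consistent family is stable under all signals that respect the ring. The scaled cycle ratio nevertheless asks for a dwell time of at least $N/220$.
\end{remark}

\begin{corollary}
\label{cor:order}
Let $R(N)$ be the supremum of $\nu^*/\tau^*$ over all data in dimension $N$ with $\tau^*\ge N$. If $N$ is divisible by $8$, then
\[
\frac N{220}\le R(N)\le N+2 .
\]
\end{corollary}

\begin{proof}
The upper bound follows from (\ref{eq:upper}). For the lower bound, take $\tau$ in Theorem~\ref{th:ring} so large that (\ref{eq:upper}) forces $\tau^*\ge N$.
\end{proof}

\subsection{Rings of fixed length}

The rings in Theorem~\ref{th:ring} grow with the dimension. We now show that large dimension alone cannot produce a fixed gain per switching together with an arbitrarily small loss.

We extend an absolute norm $X$ on $\mathbb C^n$ to complex $n\times m$ matrices $x$, with rows $x_1,\dots,x_n$, by
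\[
\|x\|_X=\|(|x_1|,\dots,|x_n|)\|_X .
\]
Linear maps of $\mathbb C^n$ act on such matrices column by column. Operator norms $\|T\|_{X\to Y}$ always refer to a single column.

We use Krivine's form of Grothendieck's inequality \cite[Theorem~1.f.14]{LT}. For a bounded operator $T:E\to F$ between real Banach lattices and $z^1,\dots,z^m\in E$, it states that
\begin{equation}
\label{eq:krivine}
\Big\|\Big(\sum_l|Tz^l|^2\Big)^{1/2}\Big\|_F\le K_G\|T\|_{E\to F}\Big\|\Big(\sum_l|z^l|^2\Big)^{1/2}\Big\|_E ,
\end{equation}
where $K_G<1.783$ \cite{Krivine}. In our spaces the square functions in (\ref{eq:krivine}) are formed coordinatewise. An absolute norm on $\mathbb C^n$ is a lattice norm on $\mathbb R^N$. So passing from one column to many increases an operator norm by a factor of at most $K_G$.

The next lemma shows that this factor tends to one for near-isometries, uniformly in $n$ and $m$. The idea of differentiating groups of isometries comes from the theory of Hermitian operators, which describes the exact complex-linear isometries of absolute norms \cite{ST,KW}.

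\begin{lemma}
\label{lem:iso}
Let $X$ and $Y$ be absolute norms on $\mathbb C^n$, and let $T$ be an invertible real-linear map with $\|T\|_{X\to Y}\|T^{-1}\|_{Y\to X}\le e^\delta$. Then every complex $n\times m$ matrix $x$ satisfies
\[
\|Tx\|_Y\le e^{130\sqrt\delta}\,\|T\|_{X\to Y}\|x\|_X .
\]
\end{lemma}

\begin{proof}
If $\delta\ge2\cdot10^{-5}$, then $e^{130\sqrt\delta}>K_G$ and (\ref{eq:krivine}) applies. Assume $\delta<2\cdot10^{-5}$ and put
\[
\beta=\sqrt{2e^\delta(e^\delta-1)}\le1.415\sqrt\delta .
\]
Let $E_k$ be the projection onto the $k$th complex coordinate, and let $H_k=T^{-1}(\ii E_k)T$.

\emph{Step 1: one column.} Let $H=\sum_kc_kH_k$ with $c_k\in[-1,1]$. Since $Y$ is absolute, both $e^{tH}$ and $H^2e^{tH}$ have norm at most $e^\delta$ on $X$ for every real $t$. Suppose that $\|w\|_X=\|\xi\|_{X^*}=\langle w,\xi\rangle=1$, and put $f(t)=\langle e^{tH}w,\xi\rangle$. Taylor's formula gives
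\[
e^\delta\ge f(t)\ge1+tf'(0)-e^\delta t^2/2 .
\]
Taking $t=e^{-\delta}f'(0)$, we obtain
\begin{equation}
\label{eq:range}
|\langle Hw,\xi\rangle|\le\beta .
\end{equation}

\emph{Step 2: a bilinear estimate.} Fix nonnegative vectors $r,r^*$ with $\|r\|_X=\|r^*\|_{X^*}=\sum_jr_jr_j^*=1$. Using coordinatewise products, define real quadratic forms on $\mathbb C^n$ by
\[
q_k(z)=\langle H_k(rz),r^*z\rangle,\qquad q=\sum_kc_kq_k .
\]
By (\ref{eq:range}), $|q(z)|\le\beta$ when all $|z_j|=1$. We extend this bound to the polydisc $\|z\|_\infty\le1$.

The terms of $q$ that involve a single coordinate sum to
\[
d(z)=\sum_jr_jr_j^*\langle H(z_je_j),z_je_j\rangle,
\]
where $e_j$ is the $j$th unit vector. An absolute norm satisfies $\|e_j\|_X\|e_j\|_{X^*}=1$. Hence (\ref{eq:range}) gives $|\langle H(z_je_j),z_je_j\rangle|\le\beta|z_j|^2$, and $|d|\le\beta$ on the polydisc. The function $q-d$ is affine in each $z_j$ separately. Its largest modulus on the polydisc is thus attained with all $|z_j|=1$, and is at most $2\beta$. So $|q|\le3\beta$ on the polydisc.

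Write $q(z,z')=q(\frac{z+z'}2)-q(\frac{z-z'}2)$ for the associated symmetric bilinear form, and likewise for $q_k$. Since the $c_k\in[-1,1]$ are arbitrary,
\begin{equation}
\label{eq:bilinear}
\sum_k|q_k(z,z')|\le6\beta\|z\|_\infty\|z'\|_\infty .
\end{equation}

Let $u$ be an $n\times m$ matrix with rows of length one and columns $u^1,\dots,u^m$. Apply (\ref{eq:krivine}) to the map $z\mapsto(q_k(z,z'))_k$ into $\ell_1^n$. By (\ref{eq:bilinear}),
\[
\sum_k\Big(\sum_lq_k(u^l,z')^2\Big)^{1/2}\le6K_G\beta\|z'\|_\infty .
\]
Apply (\ref{eq:krivine}) again, now to the map $z'\mapsto(q_k(u^l,z'))_{k,l}$ into the lattice $\ell_1^n(\ell_2^m)$. This gives
\begin{equation}
\label{eq:twice}
\sum_k\Big(\sum_{l,l'}q_k(u^l,u^{l'})^2\Big)^{1/2}\le6K_G^2\beta .
\end{equation}

\emph{Step 3: rotating the rows independently.} For each $k$, let $v_k\in\mathbb R^m$ be a unit vector or zero. Let $J$ act on matrices by sending row $y_k$ to $\ii(y_k\cdot v_k)v_k$, where the dot product is bilinear. Then $e^{tJ}$ multiplies the component of row $k$ along $v_k$ by $e^{\ii t}$, so it preserves the length of every row.

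Let $\|x\|_X=1$. Write $x=ru$, where $r$ is the vector of row lengths and $u$ has rows of length one, and choose $r^*$ as in Step~2. Then $\xi=r^*u$ is a norming functional for $x$. By the Cauchy--Schwarz inequality and (\ref{eq:twice}),
\[
\langle T^{-1}JTx,\xi\rangle=\sum_k\sum_{l,l'}v_k(l)v_k(l')\,q_k(u^l,u^{l'})\le6K_G^2\beta .
\]
Wherever the norm of a smooth curve is differentiable, its derivative equals the velocity paired with any norming functional. Gronwall's inequality therefore gives, for all $x$ and all $t\ge0$,
\begin{equation}
\label{eq:flow}
\|T^{-1}e^{tJ}Tx\|_X\le e^{6K_G^2\beta t}\|x\|_X .
\end{equation}

\emph{Step 4: reduction to one column.} Let $y=Tx$. Each row can be written as $y_k=e^{\ii\varphi_k}(h_k+\ii h_k')$ with orthogonal real vectors $h_k,h_k'$; it suffices to choose $\varphi_k$ so that $e^{-2\ii\varphi_k}y_k\cdot y_k$ is real. Apply $e^{tJ}$ with $t=\pi/2$ and $v_k=h_k'/|h_k'|$, taking $v_k=0$ if $h_k'=0$. Row $k$ becomes $e^{\ii\varphi_k}(h_k-h_k')$.

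For $t=\pi$, the map $e^{tJ}$ acts on row $k$ as the real reflection along $v_k$. With a second choice of the $v_k$, it sends each $h_k-h_k'$ to a multiple of the first basis vector of $\mathbb R^m$. The resulting matrix $y'$ has the same row lengths as $y$ and vanishes outside its first column. Using (\ref{eq:flow}) twice, for a total time $3\pi/2$, we get
\[
\|Tx\|_Y=\|y'\|_Y\le\|T\|_{X\to Y}\|T^{-1}y'\|_X\le e^{9\pi K_G^2\beta}\|T\|_{X\to Y}\|x\|_X .
\]
Finally, $9\pi\cdot1.783^2\cdot1.415<130$.
\end{proof}

On a one-sided ring, write $S_i=S_{i,i+1}$ and
\[
\kappa^*=\inf_{D_1,\dots,D_M\in\mathcal D}\ \prod_{i=1}^M\|D_{i+1}^{-1}S_iD_i\|,\qquad a=\sum_{i=1}^Ma_i .
\]
Then $\nu^*=(\ln\kappa^*)/a$, and $\kappa^*$ depends only on the eigenvectors. Bounds for many columns yield scalings through a separation argument that is standard in robust control (compare \cite{PD}).

\begin{lemma}
\label{lem:scale}
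On a one-sided ring, let $X_i$ be absolute norms and let $\gamma_i>0$. Suppose that $\|S_ix\|_{X_{i+1}}\le\gamma_i\|x\|_{X_i}$ for all $i$ and all complex $n\times N$ matrices $x$. Then $\kappa^*\le\prod_i\gamma_i$.
\end{lemma}

\begin{proof}
Fix $\lambda_i>\gamma_i$. Consider the convex cone of tuples
\[
\big(W_i-\lambda_i^{-2}S_i^\top W_{i+1}S_i\big)_{i=1}^M,
\]
where the $W_i$ are diagonal with nonnegative entries. If some tuple consists of positive definite matrices, then all $W_i\in\mathcal D$, and $D_i=W_i^{-1/2}$ gives $\kappa^*\le\prod_i\lambda_i$.

Otherwise, separation provides real positive semidefinite $N\times N$ matrices $\Sigma_i$, not all zero, such that
\[
\sum_i\operatorname{tr}\Sigma_i\big(W_i-\lambda_i^{-2}S_i^\top W_{i+1}S_i\big)\le0
\]
for all such $W_i$. Write $\Sigma_i=x^{(i)}x^{(i)\top}$, and regard the real $N\times N$ matrix $x^{(i)}$ as a complex $n\times N$ matrix. Take $W_{i+1}$ to be the $k$th coordinate projection and the other $W_j$ to be zero. It follows that row $k$ of $x^{(i+1)}$ is no longer than row $k$ of $\lambda_i^{-1}S_ix^{(i)}$. Hence
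\[
\|x^{(i+1)}\|_{X_{i+1}}\le(\gamma_i/\lambda_i)\|x^{(i)}\|_{X_i}\qquad\text{for every }i .
\]
Going around the ring forces all $x^{(i)}$ to vanish, a contradiction. Now let $\lambda_i\downarrow\gamma_i$.
\end{proof}

\begin{theorem}
\label{th:free}
Fix $P_1,\dots,P_M$ on the one-sided ring, and let $s=\liminf a\tau^*$ as $(\rho_1,\dots,\rho_M)\to(1,\dots,1)$. In every even dimension,
\begin{equation}
\label{eq:free}
s\le\ln\kappa^*\le s+130M\sqrt s .
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from (\ref{eq:IK}).

For the second, use Kronecker's theorem to choose $\Omega\in\mathbb T^n$ whose nonnegative powers are dense in $\mathbb T^n$. Their convex hull is dense in the closed polydisc, so it contains the open polydisc. Fix $0<c<1$. The compact set $c\,\mathbb T^n$ lies in a polytope inside the open polydisc, and hence in $\operatorname{conv}\{\Omega^t:0\le t<K\}$ for some $K$. Multiplying by $\Omega^\tau$ shows that the same $K$ works for every window $[\tau,\tau+K)$. In particular, $K$ does not depend on the $\rho_i$.

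Lemma~\ref{lem:norms}, with $\Gamma=\mathbb T^n$ and $\tau=\tau^*$, now gives absolute norms with
\[
\prod_i\|S_i\|_{X_i\to X_{i+1}}\le e^\delta,\qquad\delta=a(\tau^*+K-1)-M\ln c .
\]
The inverse of $S_i$ is the product of the other $M-1$ transition matrices. Each $S_i$ therefore satisfies the hypothesis of Lemma~\ref{lem:iso} with this $\delta$. Lemmas~\ref{lem:iso} and \ref{lem:scale} give $\ln\kappa^*\le\delta+130M\sqrt\delta$. Let $a\to0$ along a sequence on which $a\tau^*\to s$, and then let $c\to1$.
\end{proof}

\begin{remark}
Suppose that the gain per switching is at least $\eta>0$, that is, $\ln\kappa^*\ge\eta M$. One of the two terms on the right of (\ref{eq:free}) is at least $\frac12\ln\kappa^*$. Hence the limiting relative error satisfies
\[
\frac{\ln\kappa^*}{s}\le\max\Big\{2,\ \frac{260^2M}{\eta}\Big\}.
\]
The rings of Theorem~\ref{th:ring} have $\ln\kappa^*\ge0.13M$ by (\ref{eq:gain}), and $s\le7.2$. So the linear dependence on $M$ cannot be improved, either here or in (\ref{eq:free}).
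\end{remark}

\subsection{Bimodal case}

For $M=2$, the number $\kappa^*$ is the optimally scaled spectral condition number of $P_2^{-1}P_1$, and $\nu^*$ is the estimate in \cite[Corollary~1]{IK}. The same comparison of the two terms in (\ref{eq:free}) gives a converse to that corollary.

\begin{corollary}
\label{cor:bimodal}
For two subsystems of the form (\ref{eq:modal}) with fixed $P_1$ and $P_2$, in any even dimension,
\[
\liminf_{\rho_1,\rho_2\to1}\ \tau^*\ln\frac1{\rho_1\rho_2}\ \ge\
\min\Big\{\frac{\ln\kappa^*}{2},\ \Big(\frac{\ln\kappa^*}{260}\Big)^2\Big\}.
\]
\end{corollary}

The right side is positive whenever $\kappa^*>1$. Using (\ref{eq:krivine}) in place of Lemma~\ref{lem:iso} would give no information for $\kappa^*\le K_G^2$.

\section{Average Dwell Time Estimation}
\label{sec:ave}

The average dwell time criterion \cite[Theorem~2]{IK} uses only the largest spectral radius, so we take all $\rho_i$ equal to $\rho$. Let $\mu^*$ be the infimum over scalings of the maximum cycle mean of the weights $\ln\|D_j^{-1}S_{ij}D_i\|$. The scaled criterion is $\tau>\mu^*/(-\ln\rho)$. Let $\tau^*_{\mathrm{ave}}$ be the infimum of the $\tau>0$ such that every consistent family is stable on $\save[\tau,N_0]$ for all $N_0$.

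\begin{theorem}
\label{th:ave}
For any data with $\rho_1=\dots=\rho_M=\rho$,
\[
\frac{\mu^*}{-\ln\rho}\le\frac{N+2}{2}\,(\tau^*_{\mathrm{ave}}+N).
\]
The data of Theorem~\ref{th:ring} satisfy $\tau^*_{\mathrm{ave}}\le\tau$ and $\mu^*/(-\ln\rho)\ge N\tau/220$.
\end{theorem}

\begin{proof}
With equal radii, $\mu^*/(-\ln\rho)=\nu^*$. Since $\smin[\tau']\subset\save[\tau,1]$ whenever $\tau'\ge\tau$, we have $\tau^*\le\tau^*_{\mathrm{ave}}+1$. The first assertion now follows from Theorem~\ref{th:upper}. For the second, (\ref{eq:decay}) still gives exponential decay when $m\le N_0+t/\tau$, and the bound on $\nu^*$ is that of Theorem~\ref{th:ring}.
\end{proof}

\section{Illustrative Examples}
\label{sec:ex}

The first example shows that the ring of Theorem~\ref{th:ring} also causes a relative error of order $N$ in the test of Geromel and Colaneri \cite{GC}, although that test is given the eigenvalues.

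\begin{example}\rm
Take the data of Theorem~\ref{th:ring} and $A_i=\rho P_i\Omega_0P_i^{-1}$. This system is stable with dwell time $\tau$. The test of \cite{GC}, restricted to the edges of the ring, certifies a dwell time $\theta$ if there are $Q_i\succ0$ with
\[
A_i^\top Q_iA_i\prec Q_i,\qquad(A_i^\theta)^\top Q_jA_i^\theta\prec Q_i\quad\text{for }(i,j)\in\mathcal E .
\]
Together these imply the second inequality for every exponent $t\ge\theta$.

Put $R_i=P_i^\top Q_iP_i$, and let $\bar R_i$ be the average of $\Omega_0^tR_i\Omega_0^{-t}$ over $N$ consecutive integers $t$. It commutes with $\Omega_0$, so $\bar R_i=D_i^{-2}$ with $D_i\in\mathcal D$. For $0\le t<N$ and $\theta\le t'<\theta+N$, the inequalities give
\[
\rho^{2(N-1)}\Omega_0^{-t}R_j\Omega_0^t\preceq R_j,\qquad
\rho^{2(\theta+N-1)}S_{ij}^\top R_jS_{ij}\preceq\Omega_0^{t'}R_i\Omega_0^{-t'} .
\]
Averaging and combining them, we get $\rho^{2(\theta+2N-2)}S_{ij}^\top\bar R_jS_{ij}\preceq\bar R_i$. Therefore $\nu^*\le\theta+2N-2$. For $\tau\ge880$, every dwell time certified by the test thus satisfies
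\[
\theta\ge\frac{N\tau}{220}-2N\ge\frac{N\tau}{440}.
\]
\end{example}

The second example concerns the standard dwell time problem, in which all transitions are allowed.

\begin{example}\rm
\label{ex:complete}
Let $n\ge2$, and let $\mathcal G$ be the complete digraph on $\{0,1,\dots,n\}$. Put $\epsilon=1/\sqrt{n-1}$, and write $\mathbf 1$ for the vector of ones in $\mathbb C^n$. For a positive integer $\tau$, take the complex-linear maps and radii
\[
P_0=I,\qquad P_l=I+\epsilon(\mathbf 1-e_l)e_l^\top\quad(1\le l\le n),\qquad\rho_i=e^{-2\epsilon/\tau}.
\]
The inverse of $P_l$ is obtained by changing the sign of $\epsilon$. Hence $\|S_{ij}\|_\infty\le(1+\epsilon)^2<e^{2\epsilon}$, and $\tau^*\le\tau$.

Given any scalings, choose $l$ so that the $l$th entry of $D_0$ is largest, and let $Z=I-2e_le_l^\top$. Then $P_lZP_l^{-1}e_l=-e_l-2\epsilon(\mathbf 1-e_l)$. Since $Z$ commutes with $D_l$,
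\[
\|D_0^{-1}S_{l0}D_l\|\,\|D_l^{-1}S_{0l}D_0\|\ge\|D_0^{-1}P_lZP_l^{-1}D_0\|\ge\sqrt{1+4\epsilon^2(n-1)}=\sqrt5 .
\]
The cycle $0\to l\to0$ therefore gives
\[
\nu^*\ge\frac{\tau\ln5}{8\epsilon}\ge\frac{\sqrt{n-1}}5\,\tau .
\]
\end{example}

\section{Conclusion}
\label{sec:conc}

For non-defective subsystems without real eigenvalues, no criterion based on the graph, the eigenvectors and the spectral radii can improve the scaled cycle ratio by more than a factor $N+2$, provided that $\tau^*\ge N$. On long one-sided rings an improvement of order $N$ does occur. A norm built from $1$-norms and $\infty$-norms achieves it, and no scaled $p$-norm does.

Several questions remain open. For complete graphs with $\tau^*\ge N$, Example~\ref{ex:complete} and Theorem~\ref{th:upper} place the worst relative error between the orders $\sqrt N$ and $N$. For bimodal systems, Corollary~\ref{cor:bimodal} is quadratic in $\ln\kappa^*$ near zero, and we have not determined whether a linear bound holds with a constant independent of $N$. We also do not know whether the term $N-1$ in (\ref{eq:upper}) is needed. Finally, our lower bounds on $\tau^*$ rely on choosing the arguments of the eigenvalues, so they do not cover real spectra or defective subsystems.

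\end{document}
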